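\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Debiased Stochastic Approximation for Distortion Risk Measure Optimization: Optimal Rates with Score Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Distortion Risk Measure (DRM) averages the quantiles of a random output with weights set by a distortion function. This paper determines how fast a strongly concave DRM objective can be maximized when the score function of the simulation input is known. For this problem, Jiang, Heidergott, Hu, and Peng obtained mean squared errors of $O(k^{-4/7})$ for general distortions and $O(k^{-2/3})$ for smooth ones, up to a grid error. We propose a debiased single-timescale recursion that takes one sample per iteration and converges to the exact solution. For output densities with a bounded second derivative, its error is $O(k^{-4/5})$ for every distortion. The error is $O(k^{-1})$ for Lipschitz, concave, convex, and prospect-theoretic distortions. More generally, for each distortion and each density smoothness $s\ge1$, we give an explicit rate and prove a matching lower bound for all algorithms. The rate $k^{-1}$ is attainable exactly when the distortion measure, weighted by $z(1-z)$, has a square-integrable density or is a single atom. The single atom is Value-at-Risk, which is handled by a reduced recursion. Every other discontinuous distortion has minimax rate $k^{-2s/(2s+1)}$.
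\end{abstract}

\section{Introduction}

Decisions in finance, operations, and reinforcement learning are often judged by more than their mean outcome. Distortion Risk Measures (DRMs) cover many of the criteria in use, including Value-at-Risk (VaR), Conditional Value-at-Risk (CVaR), the Wang transform, and the probability weighting of Cumulative Prospect Theory (CPT). They are hard to optimize from simulated data because their gradients depend on quantiles and densities that move with the decision.

\citet{jiang2025} address this difficulty by multi-timescale stochastic approximation (SA) with score function gradients on a fixed grid of $N$ probability levels. Their Distortion-Measure form (DM-form) allows any distortion. With the best choice of step-sizes, its mean squared error (MSE) bound approaches $O(k^{-4/7})$ after $k$ samples. Their Quantile-Function form (QF-form) approaches $O(k^{-2/3})$ for distortions with a Lipschitz derivative. Both bounds refer to the solution of a discretized problem. Under further Lipschitz conditions, the discretization adds $O(N^{-2})$.

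We improve both rates and show that the new ones are the best possible, separately for each distortion. Table~\ref{tab:rates} gives the comparison at the density smoothness assumed for the DM-form.

\begin{table}[ht]
\centering
\caption{MSE rates for output densities with a bounded second derivative. Entries marked $\dagger$ measure the distance to the solution of the discretized problem.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Distortion function & \citet{jiang2025} & This paper (minimax)\\
\midrule
Lipschitz derivative & $k^{-2/3}+N^{-2}$ & $k^{-1}$\\
Lipschitz, e.g., CVaR & $k^{-4/7}+N^{-2}$ & $k^{-1}$\\
Wang, CPT, VaR & $k^{-4/7}\ \dagger$ & $k^{-1}$\\
Cantor type of dimension $\delta\in(0,1)$ & $k^{-4/7}\ \dagger$ & $k^{-4/(5-\delta)}$\\
Discontinuous, other than VaR & $k^{-4/7}\ \dagger$ & $k^{-4/5}$\\
\bottomrule
\end{tabular}
\end{table}

The algorithm rests on a \emph{debiased form} of the DRM gradient, in which the error of the tracked density enters only through its square. The first-order noise is then a sum of kernels evaluated at the current sample. Its variance depends on how much the distortion concentrates near individual probability levels. Choosing a bandwidth for each level according to this concentration gives the upper bound. Perturbing the output on intervals of the same widths gives the lower bound.

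Our contributions are as follows.
\begin{itemize}
\item We construct an SA algorithm that needs no batching, no prescribed horizon, and no fixed grid. We prove strong convergence and an MSE bound whose constant is independent of the distortion and of the dimension. The solution may lie on the boundary of the feasible set.
\item We express the rate as an explicit fixed point determined by the distortion, and characterize the distortions that give the fastest and the slowest rates.
\item We prove a matching lower bound for every distortion. It applies to all adaptive algorithms, even those that know the input distribution and observe the entire simulation input.
\end{itemize}

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:debiased} presents the algorithm and its rates, Section~\ref{sec:reduced} gives two reduced variants, and Section~\ref{sec:lower} states the lower bound. All proofs are in the appendix.

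\section{Problem Formulation \& Preliminaries}\label{sec:problem}

Let $\Theta\subset\R^d$ be compact and convex with nonempty interior. A simulation run at $\theta\in\Theta$ draws an input $X$ from a known density $f_X(\cdot;\theta)$ and returns $X$ and $Y=\mathcal L(X)$, where the measurable map $\mathcal L$ is unknown. We write $S(x;\theta)=\nabla_\theta\ln f_X(x;\theta)$ for the score function. The distribution function, density, and quantile function of $Y$ are $F(\cdot;\theta)$, $f(\cdot;\theta)$, and $Q(\cdot;\theta)$.

Throughout, a distortion function is a nondecreasing, left-continuous map $w:[0,1]\to[0,1]$ with $w(0)=w(0+)=0$ and $w(1)=1$. Let $\mu$ be the image of the Stieltjes measure $dw$ under $z\mapsto1-z$, so that $\mu$ is a probability measure on $(0,1)$. The problem is to find
\[
\theta^*=\arg\max_{\theta\in\Theta}\J(\theta),\qquad \J(\theta)=\int Q(z;\theta)\,\mu(dz).
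\]
We call $w$ a \emph{VaR distortion} if $\mu$ is a point mass.

Under the assumptions of Section~\ref{sec:debiased}, implicit differentiation gives the DM-form
\begin{equation}\label{eq:grad}
\nabla\J(\theta)=\int A(z;\theta)\,U(z;\theta)\,\mu(dz),
\end{equation}
where
\[
A(z;\theta)=-\E_\theta\big[\one\{Y\le Q(z;\theta)\}S(X;\theta)\big],\qquad U(z;\theta)=\frac1{f(Q(z;\theta);\theta)}.
\]
For a bounded score, $A(z;\theta)$ is of order at most $z(1-z)$. The measure that governs the rate is therefore
\[
\nu(dz)=\psi(z)\,\mu(dz),\qquad \psi(z)=z(1-z).
\]
We abbreviate $\nu(z,h)=\nu([z-h,z+h])$.

Fix a real number $s\ge1$ and put $m=\lceil s\rceil-1$. For a function $g$ on an interval, $\|g\|_{C^s}$ is the maximum of $\sup|g|,\dots,\sup|g^{(m)}|$ and the H\"older constant of order $s-m$ of $g^{(m)}$. Thus $s=1$ means that $g$ is Lipschitz, and $s=2$ that $g'$ is Lipschitz. The Euclidean norm is $\|\cdot\|$, and $\varphi_E$ is the projection onto a closed convex set $E$.

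\section{Related Literature}\label{sec:lit}

\textbf{Optimization of Risk Measures.}
\citet{glynn2021} develop sensitivity estimators for DRMs. \citet{hu2022} optimize a quantile with three timescales and avoid a ratio estimator by tracking the solution of a linear equation. We use the same device for the reciprocal density. \citet{jiang2023} observe that the density can be dropped for a single quantile, since it only rescales the gradient. They prove a central limit theorem and an MSE bound approaching $O(k^{-2/3})$. The closest work is \citet{jiang2025}, whose model we adopt. \citet{vijayan2021} bound the stationarity error of batched policy gradient methods for smooth distortions. \citet{cao2026} remove the grid for piecewise polynomial distortions and obtain an MSE bound approaching $O(k^{-1/2})$. Their method uses only simulation outputs, so it has less information than ours.

\medskip\noindent
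\textbf{Coupled Stochastic Approximation.}
Averaging the search direction lets nested recursions run on one timescale. Our decision update has the form used by \citet{ghadimi2020}, and our treatment of the coupling follows \citet{doan2024} and \citet{zeng2024}. The last two papers, as well as \citet{shen2022} and \citet{chandak2025}, obtain rates of order $k^{-1}$ (up to logarithms under Markovian noise) for fixed systems of equations. Such results suggest that $k^{-2/3}$ can be improved for a smooth distortion on a fixed grid. They do not cover a growing number of trackers or kernel noise with diverging variance.

\medskip\noindent
\textbf{Debiasing and Functional Estimation.}
Removing the first-order effect of an estimated nuisance is standard in semiparametric statistics \citep{chernozhukov2018}. \citet{yu2025} apply this idea to stochastic gradient methods. The rate $k^{-2s/(2s+1)}$ is that of estimating a density at a point \citep{stone1980}. \citet{donoho1991} describe minimax rates for linear functionals through the hardest two-point subproblem, and \citet{chen2025} find intermediate rates for integrals over submanifolds. Our lower bound uses the classical two-point method \citep{tsybakov2009}.

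\medskip
What this paper adds is the exact rate of score-based DRM optimization for each distortion, together with a recursion that attains it. The upper bound must control the kernel variance when inaccurate quantile trackers cluster. The lower bound must move the maximizer while preserving strong concavity, and must hide the change from an observer of both $X$ and $\mathcal L(X)$.

\section{The Debiased Form: Single-Timescale DRM Optimization}\label{sec:debiased}

In this section, we derive the algorithm and state its guarantees. Let $u$ be an estimate of $1/f$, where $f>0$. Then
\begin{equation}\label{eq:newton}
u(2-uf)=\frac1f-f\Big(u-\frac1f\Big)^2 .
\end{equation}
The left side is affine in $f$, so a kernel evaluated at one fresh sample can stand in for $f$. Using the result in place of $U$ in \eqref{eq:grad} gives the debiased form. We analyze it under three assumptions.

\begin{assumption}\label{as:score}
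On an input space that does not depend on $\theta$, the density $f_X(x;\theta)$ is positive and continuously differentiable in $\theta$, and $\|S(x;\theta)\|\le C_g$.
\end{assumption}

\begin{assumption}\label{as:density}
There are a compact interval $\I$ and constants $\varepsilon_f,C_f>0$ such that, for all $\theta\in\Theta$:
(a) $f(\cdot;\theta)\le C_f$ on $\R$ and $f(\cdot;\theta)\ge\varepsilon_f$ on $\I$;
(b) $\|f(\cdot;\theta)\|_{C^s}\le C_f$ on $\I$;
(c) $Q(z;\theta)$ is interior to $\I$ for all $z\in\mathcal Z:=(0,1)\cap\operatorname{supp}\mu$.
\end{assumption}

\begin{assumption}\label{as:concave}
$\J$ is $\lambda$-strongly concave on $\Theta$, and $\nabla\J$ is $L$-Lipschitz.
\end{assumption}

Assumption~\ref{as:score} is the score bound of \citet{jiang2025}. When $\I$ is the support of $Y$, part (c) of Assumption~\ref{as:density} is automatic. Parts (a) and (b) are then their uniform density conditions, with $s=2$ for the DM-form and $s=1$ for the QF-form. Unbounded outputs are allowed when $\mu$ is supported away from $0$ and $1$. Assumption~\ref{as:concave} replaces their Hessian conditions on the discretized objectives. After an affine change of units for $Y$, we may assume $[0,1]\subset\I$. Then $\varepsilon_f\le1\le C_f$.

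\medskip\noindent
\textbf{Grid and kernel.}
The algorithm takes a nonincreasing sequence of target accuracies $e_k$, $k\ge1$, with $e_1=1$. Let $N_k$ be the least power of two with $N_k\ge1/e_k$, and split $[0,1)$ into $N_k$ equal half-open cells. Cell $i$ has midpoint $z_{k,i}$, $\mu$-mass $\mu_{k,i}$, and a deterministic bandwidth $h_{k,i}\le1$. It carries trackers $q_{k,i}$, $u_{k,i}$, and $a_{k,i}$ of $Q$, $U$, and $A$. When a cell is split, its children inherit its trackers. Cells of mass zero need not be stored. We write $h_k(z)$, $q_k(z)$, and so on for the values on the cell containing $z$.

Fix a bounded kernel $\mathcal K$ supported on $[0,\frac12]$ with $\int\mathcal K=1$ and $\int x^j\mathcal K(x)\,dx=0$ for $1\le j\le m$. A polynomial of degree $m$ on $[0,\frac12]$ will do, for example $8-24x$ when $s=2$. Given the sample $(X_k,Y_k)$ drawn at $\theta_k$, put $S_k=S(X_k;\theta_k)$ and
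\[
K_{k,i}=\frac1{h_{k,i}}\,\mathcal K\Big(\frac{\sigma_{k,i}(Y_k-q_{k,i})}{h_{k,i}}\Big),
\]
where $\sigma_{k,i}=1$ if $q_{k,i}\le\frac12$ and $\sigma_{k,i}=-1$ otherwise. This choice of sign keeps the kernel window inside $\I$.

\medskip\noindent
\textbf{Recursions.}
Let $\hat a_{k,i}$ be the projection of $a_{k,i}$ onto the centered ball of radius $2C_g\inf\psi$, where the infimum is over cell $i$. The debiased gradient estimate is
\begin{equation}\label{eq:G}
G_k=\sum_i\mu_{k,i}\,\hat a_{k,i}\,u_{k,i}\,(2-u_{k,i}K_{k,i}).
\end{equation}
Starting from any $\theta_1\in\Theta$, $q_{1,1}=\frac12$, $u_{1,1}=0$, and $a_{1,1}=D_1=0$, we iterate
\begin{align}
q_{k+1,i}&=\varphi_{\I}\big(q_{k,i}+\varphi_{[-\gamma_k(1-z_{k,i}),\,\gamma_kz_{k,i}]}(Y_k-q_{k,i})\big),\label{eq:q}\\
u_{k+1,i}&=\varphi_{[0,1/\varepsilon_f]}\big(u_{k,i}+\gamma_k(1-u_{k,i}K_{k,i})\big),\label{eq:u}\\
a_{k+1,i}&=a_{k,i}+\gamma_k\big(-\one\{Y_k\le q_{k,i}\}S_k-a_{k,i}\big),\label{eq:a}\\
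D_{k+1}&=D_k+\gamma_k(G_k-D_k),\label{eq:D}\\
\theta_{k+1}&=\theta_k+\gamma_k^\theta\big(\varphi_\Theta(\theta_k+\tau D_k)-\theta_k\big),\label{eq:theta}
\end{align}
and then split the cells if $N_{k+1}>N_k$. The step-sizes are
\begin{equation}\label{eq:steps}
\gamma_k=\frac{\alpha}{k+\alpha},\qquad\gamma^\theta_k=\frac{\beta}{k+\alpha},\qquad
\tau=\frac{\lambda}{C_fL^2},\qquad\beta=\frac{8}{\tau\varepsilon_f\lambda},
\end{equation}
where $\alpha\ge\beta$ is a sufficiently large constant.

\begin{remark}
Recursion \eqref{eq:q} is the proximal version of the usual quantile update: it takes the usual step but stops if it reaches $Y_k$. If $\I$ is the support of $Y$, the projection $\varphi_\I$ is therefore never active, and the endpoints of the support need not be known.
\end{remark}

The accuracies and bandwidths must meet the following conditions. Condition (c) controls the bias and condition (d) controls the variance.

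\begin{definition}\label{def:adm}
A schedule $(e_k,h_k)$ is \emph{admissible for $\nu$}, with constant $C_h$, if for all $k\ge1$ and $z\in(0,1)$:
\begin{itemize}
\item[(a)] $k^{-1/2}\le e_k\le k^{-s/(2s+1)}$, $e_k$ is nonincreasing, and $ke_k$ is nondecreasing;
\item[(b)] $e_k\le h_k(z)\le k^{-1/(4s)}$;
\item[(c)] $\int h_k^s\,d\nu\le C_he_k$;
\item[(d)] $\nu(z,h)\le C_h\,ke_k\,h^{s+1}$ for all $h\ge h_k(z)$.
\end{itemize}
\end{definition}

We first establish strong convergence and a finite-time bound.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:score}--\ref{as:concave} hold and let the schedule be admissible for $\nu$. There is $\alpha_0$ such that, for each $\alpha\ge\alpha_0$, recursions \eqref{eq:G}--\eqref{eq:theta} satisfy $\theta_k\to\theta^*$ a.s. and
\[
\E\|\theta_k-\theta^*\|^2+\E\|D_k-\nabla\J(\theta_k)\|^2\le C_\alpha e_k^2\qquad\text{for all }k\ge1.
\]
Here $\alpha_0$ depends only on $s,\mathcal K,C_g,\varepsilon_f,C_f,\lambda,L,C_h$, and the diameter of $\Theta$. The constant $C_\alpha$ depends only on these and on $\alpha$.
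\end{theorem}

Two simple schedules already improve the known rates:
\begin{align}
e_k&=k^{-s/(2s+1)}, & h_k&\equiv k^{-1/(2s+1)}, &&\text{for arbitrary }w;\label{eq:s1}\\
e_k&=k^{-1/2}, & h_k&\equiv k^{-1/(2s)}, &&\text{for Lipschitz }w.\label{eq:s2}
\end{align}
Both are admissible for $\mu$, and hence for $\nu\le\mu$. Indeed, $h_k^s=e_k$ in both cases. Condition (d) holds for \eqref{eq:s1} because $ke_kh_k^{s+1}=1$. It holds for \eqref{eq:s2} because $ke_kh_k^s=1$ and $\mu$ has a bounded density. Thus the MSE is $O(k^{-4/5})$ for every distortion when $s=2$, and $O(k^{-1})$ for every Lipschitz distortion when $s=1$.

Next, we construct the best schedule for a given distortion. For $t>0$, define a local radius and its accumulated bias by
\begin{equation}\label{eq:rho}
\rho_t(z)=\sup\{h>0:\nu(z,h)>th^{s+1}\},\qquad B(t)=\int\rho_t(z)^s\,\nu(dz),
\end{equation}
with $\sup\emptyset=0$. The \emph{critical rate} of $w$ is
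\begin{equation}\label{eq:rk}
r_k=\min\{r\ge k^{-1/2}:\ B(kr)\le r\}.
\end{equation}
Lemma~\ref{lem:rho} shows that the minimum exists. It depends only on $w$, $s$, and $k$, so no simulation is needed to compute it.

\begin{theorem}\label{th:schedule}
For every distortion $w$, the schedule
\[
e_k=r_k,\qquad h_{k,i}=\max\{r_k,\ \rho_{2^{s+1}kr_k}(z_{k,i})\}
\]
is admissible for $\nu$ with $C_h=4^{s+1}$. Under Assumptions \ref{as:score}--\ref{as:concave}, it therefore gives $\E\|\theta_k-\theta^*\|^2\le C_\alpha r_k^2$ for $\alpha\ge\alpha_0$, with $\alpha_0$ and $C_\alpha$ independent of $w$ and $d$.
\end{theorem}

The following theorem evaluates the critical rate.

\begin{theorem}\label{th:rates}
For every distortion, $k^{-1}\le r_k^2\le k^{-2s/(2s+1)}$. Moreover:
\begin{itemize}
\item[(a)] If $\nu$ has a square-integrable density, then $r_k^2\asymp k^{-1}$. Otherwise $kr_k^2\to\infty$.
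\item[(b)] If $w$ has a jump, then $r_k^2\asymp k^{-2s/(2s+1)}$. Otherwise $r_k^2=o(k^{-2s/(2s+1)})$.
\item[(c)] Let $\delta\in(0,1)$. If $\nu(z,h)\asymp h^\delta$ uniformly over $z\in\operatorname{supp}\nu$ and $h\in(0,1]$, then $r_k^2\asymp k^{-2s/(2s+1-\delta)}$.
\end{itemize}
\end{theorem}

The condition in (a) says that $w$ is absolutely continuous and $z(1-z)w'(z)$ is square-integrable. It holds for concave distortions, where $zw'(z)\le1$, and for convex ones, where $(1-z)w'(z)\le1$. These include CVaR and the Wang transform. It also holds for a CPT distortion with exponent $c\in(0,1)$, whose derivative is $O(\psi(z)^{c-1})$. By (c), Cantor measures on a closed subinterval of $(0,1)$ produce every exponent between the two extremes.

\section{The Reduced Forms}\label{sec:reduced}

An iteration of the debiased form takes $O(N_kd)$ operations and storage, where $N_k\le2\sqrt k$. In this section, we give two cheaper variants.

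The \emph{two-sample form} takes $O(N_k+d)$, as the QF-form does. It drops \eqref{eq:a}, draws a second independent output $Y_k'$ at $\theta_k$, and uses
\begin{equation}\label{eq:G2}
G_k=-S_k\sum_i\mu_{k,i}\,\one\{Y_k\le q_{k,i}\}\,u_{k,i}\,(2-u_{k,i}K'_{k,i}),
\end{equation}
where $K'_{k,i}$ is $K_{k,i}$ evaluated at $Y_k'$.

The \emph{VaR form} applies when $\mu$ is a point mass at $z_0$. It keeps one quantile tracker and drops \eqref{eq:u} and \eqref{eq:a}. It takes $e_k=k^{-1/2}$ and the search direction of \citet{jiang2023},
\begin{equation}\label{eq:G3}
G_k=-\one\{Y_k\le q_k(z_0)\}S_k.
\end{equation}

\begin{theorem}\label{th:reduced}
Let Assumptions \ref{as:score}--\ref{as:concave} hold and let $\alpha$ be sufficiently large.
\begin{itemize}
\item[(a)] With a schedule admissible for $\mu$, such as \eqref{eq:s1} or \eqref{eq:s2}, the two-sample form satisfies $\theta_k\to\theta^*$ a.s. and $\E\|\theta_k-\theta^*\|^2=O(e_k^2)$.
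\item[(b)] For a VaR distortion, the VaR form satisfies $\theta_k\to\theta^*$ a.s. and $\E\|\theta_k-\theta^*\|^2=O(k^{-1})$.
\end{itemize}
\end{theorem}

\section{The Lower Bound: Optimality for Every Distortion}\label{sec:lower}

In this section, we show that the rates above cannot be improved. A \emph{$k$-sample algorithm} knows $w$, $\Theta$, $f_X$, $\I$, and the constants in the assumptions. For $j=1,\dots,k$, it chooses a point of $\Theta$ using its past observations and possibly its own randomness, and it observes a new pair $(X_j,Y_j)$ drawn at that point. It then returns an estimate $\hat\theta$.

\begin{theorem}\label{th:lower}
Fix a distortion $w$, a smoothness $s\ge1$, and a dimension $d\ge1$. There are a ball $\Theta\subset\R^d$, an input family $f_X$, and positive constants $C_g,\varepsilon_f,C_f,\lambda,L,c$ with the following property. Let $\mathfrak L$ be the class of maps $\mathcal L$ for which Assumptions \ref{as:score}--\ref{as:concave} hold with these constants and $\I=[0,1]$. Then, for all $k\ge1$ and every $k$-sample algorithm,
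\[
\sup_{\mathcal L\in\mathfrak L}\E\|\hat\theta-\theta^*\|^2\ge
\begin{cases}
c\,k^{-1}&\text{if $w$ is a VaR distortion},\\
c\,r_k^2&\text{otherwise}.
\end{cases}
\]
\end{theorem}

Together with Theorems \ref{th:schedule} and \ref{th:reduced}(b), this identifies the minimax MSE up to a factor independent of $k$. By Theorem~\ref{th:rates}, it is of order $k^{-1}$ if and only if $\nu$ has a square-integrable density or is a single atom.

\begin{remark}
VaR is exceptional because $U$ is then a common positive factor in \eqref{eq:grad} and does not affect the maximizer. Once $\mu$ has two support points, the ratios of the densities at different quantiles matter. The discretized objectives of \citet{jiang2025} are, up to normalization, DRMs with finitely many atoms. For $s=2$, their minimax rate is therefore $k^{-4/5}$ whenever at least two grid weights are positive.
\end{remark}

\section{Conclusions}

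We have determined the minimax MSE rate of strongly concave DRM optimization with score functions, for every distortion and every density smoothness $s\ge1$. Recursions with one sample per iteration attain it. At the smoothness levels of \citet{jiang2025}, the exponents $4/7$ and $2/3$ become $4/5$ and $1$, and no grid error remains. The algorithms are tuned using $s$ and bounds on the problem constants, and the constant in the lower bound depends on $w$. We have not studied tuning without this information or numerical performance.

\appendix

\section{Proofs of Theorems}

Let $\E_k$ denote expectation given all samples drawn before iteration $k$. The trackers with index $k$, the vector $D_k$, and both $\theta_k$ and $\theta_{k+1}$ are determined by those samples. In Sections \ref{app:aux} and \ref{app:upper}, the letter $C$ and the symbol $O(\cdot)$ involve only the parameters on which $\alpha_0$ may depend. In particular, they do not involve $\alpha$.

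\subsection{Auxiliary Results}\label{app:aux}

The first lemma collects regularity properties of the model.

\begin{lemma}\label{lem:reg}
Under Assumptions \ref{as:score} and \ref{as:density}, formula \eqref{eq:grad} holds. For $z\in\mathcal Z$ and $q\in\R$,
\begin{equation}\label{eq:Abound}
\|A(z;\theta)\|\le2C_g\psi(z),\qquad
\big\|\E_\theta[-\one\{Y\le q\}S]-A(z;\theta)\big\|\le C_gC_f|q-Q(z;\theta)|.
\end{equation}
The functions $Q(z;\cdot)$, $U(z;\cdot)$, and $1/U(z;\cdot)$ are $C$-Lipschitz on $\Theta$.
\end{lemma}

\begin{proof}
The score bound gives $f_X(x;\theta')\le e^{C_g\|\theta-\theta'\|}f_X(x;\theta)$. We may therefore differentiate under the integral sign, which yields $\E_\theta S=0$ and $\nabla_\theta F(y;\theta)=\E_\theta[\one\{Y\le y\}S]$. The same ratio bound holds for the law of $Y$, and so for its continuous density on $\I$. Hence $|f(y;\theta)-f(y;\theta')|\le C_fC_g\|\theta-\theta'\|$ for $y\in\I$.

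It follows that $F$ is continuously differentiable on $\I\times\Theta$. Implicit differentiation gives $\nabla_\theta Q=AU$, whose norm is at most $C_g/\varepsilon_f$. This proves \eqref{eq:grad}. It also proves the Lipschitz claims, since $f$ is Lipschitz in both arguments and bounded below on $\I$.

Finally, $A=\E_\theta[(z-\one\{Y\le Q\})S]$ and $\E_\theta|z-\one\{Y\le Q\}|=2\psi(z)$. This gives the first bound in \eqref{eq:Abound}. The second follows from $f\le C_f$.
\end{proof}

We now define the tracking errors. Let $\pi_1$ be the unit mass at $\theta_1$. Let $\pi_{k+1}$ be $(1-\gamma_k)\pi_k$ plus a mass $\gamma_k$ at $\theta_k$. For $z\in\mathcal Z$, put
\begin{gather*}
\bar A_k(z)=\int A(z;\theta)\,\pi_k(d\theta),\qquad
\ell_k=\int\|\theta-\theta_k\|\,\pi_k(d\theta),\qquad
\delta_k=\frac{\|\theta_{k+1}-\theta_k\|}{\gamma_k},\\
\xi_k(z)=q_k(z)-Q(z;\theta_k),\qquad
\zeta_k(z)=u_k(z)-U(z;\theta_k),\qquad
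\eta_k(z)=a_k(z)-\bar A_k(z).
\end{gather*}
Comparing $a_k$ with the average $\bar A_k$ avoids any Lipschitz condition on $A(z;\cdot)$. All these quantities are bounded by $C$, because $\I$ has length at most $1/\varepsilon_f$, $\|a_k\|\le C_g$, and $\gamma_k^\theta\le\gamma_k\le1$. For a constant $C_0\ge1$ chosen below, set
\[
\Err_k=\int\big(C_0\xi_k^2+\zeta_k^4+\|\eta_k\|^2\big)\,d\mu+\ell_k^2 .
\]

Let $\omega_k(z)=\E_kK_k(z)-f(Q(z;\theta_k);\theta_k)$. The kernel window lies in $\I$, so Taylor's formula and the moment conditions give $\E_kK_k(z)=f(q_k(z);\theta_k)+O(h_k(z)^s)$. Suppressing $z$, we obtain
\begin{equation}\label{eq:kernel}
|\omega_k|\le C(|\xi_k|+h_k^s),\qquad\E_k|K_k|^p\le Ch_k^{1-p}\quad(p=2,4).
\end{equation}
We also use two elementary inequalities. For $\epsilon,\gamma\in(0,1]$, fixed vectors $x,y$, and a random vector $Z$,
\begin{align}
\|x+y\|^p&\le(1+\epsilon)\|x\|^p+C\epsilon^{1-p}\|y\|^p\qquad(p=2,4),\label{eq:young}\\
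\E\|(1-\gamma)x+\gamma Z\|^2&\le(1-\gamma)\|x\|^2+\gamma\|\E Z\|^2+\gamma^2\,\E\|Z-\E Z\|^2.\label{eq:avg}
\end{align}

\begin{lemma}\label{lem:track}
Under Assumptions \ref{as:score} and \ref{as:density} and conditions (a) and (b) of Definition~\ref{def:adm}, $C_0$ can be chosen so that
\begin{equation}\label{eq:track}
\E_k\Err_{k+1}\le\Big(1-\frac{\varepsilon_f\gamma_k}4\Big)\Err_k+C\gamma_k\big(\delta_k^2+\alpha^3e_k^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $z\in\mathcal Z$, let $i$ be its cell, and write $\gamma=\gamma_k$ and $h=h_k(z)$. Splitting a cell does not change the tracker values at $z$. The conditions on the schedule give
\begin{equation}\label{eq:small}
|z_{k,i}-z|\le e_k,\qquad\gamma\le\alpha e_k^2,\qquad\gamma/h\le\alpha e_k,\qquad h^{4s}\le e_k^2.
\end{equation}

\textbf{Quantile tracker.}
Let $\Delta$ be the clipped increment in \eqref{eq:q}, so $|\Delta|\le\gamma$. It differs from $\gamma(z_{k,i}-\one\{Y_k\le q_k\})$ by at most $\gamma$, and only if $Y_k$ falls in an interval of length $\gamma$. Hence
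\[
\E_k\Delta=\gamma\big(z-F(q_k;\theta_k)+O(e_k+\gamma)\big).
\]
Both $q_k$ and $Q(z;\theta_k)$ lie in $\I$, so $\xi_k(F(q_k;\theta_k)-z)\ge\varepsilon_f\xi_k^2$. The projection is nonexpansive, and therefore
\begin{align*}
\E_k|q_{k+1}-Q(z;\theta_k)|^2&\le(1-2\varepsilon_f\gamma)\xi_k^2+C\gamma|\xi_k|(e_k+\gamma)+\gamma^2\\
&\le(1-\varepsilon_f\gamma)\xi_k^2+C\gamma\alpha e_k^2.
\end{align*}
By Lemma~\ref{lem:reg}, the target moves by at most $C\gamma\delta_k$. Applying \eqref{eq:young} with $\epsilon=\varepsilon_f\gamma/2$ yields
\begin{equation}\label{eq:xi}
\E_k\xi_{k+1}^2\le(1-\varepsilon_f\gamma/2)\xi_k^2+C\gamma(\delta_k^2+\alpha e_k^2).
\end{equation}

\textbf{Reciprocal density tracker.}
Let $R=1-u_kK_k$. Then $\E_kR=-\zeta_k/U(z;\theta_k)-u_k\omega_k$, where $1/U\ge\varepsilon_f$. Also $\E_kR^p\le Ch^{1-p}$ for $p=2,4$. Using $(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4$ and then Young's inequality,
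\begin{align*}
\E_k|u_{k+1}-U(z;\theta_k)|^4
&\le(1-4\varepsilon_f\gamma)\zeta_k^4+C\gamma\big(|\zeta_k|^3|\omega_k|+\zeta_k^2\,\gamma/h+(\gamma/h)^3\big)\\
&\le(1-\varepsilon_f\gamma)\zeta_k^4+C\gamma\big(\omega_k^4+(\gamma/h)^2+(\gamma/h)^3\big).
\end{align*}
By \eqref{eq:kernel}, \eqref{eq:small}, and $|\xi_k|\le C$, the last bracket is at most $C(\xi_k^2+\alpha^3e_k^2)$. The target again moves by at most $C\gamma\delta_k$. Thus \eqref{eq:young} with $p=4$, together with $\delta_k^4\le C\delta_k^2$, gives
\begin{equation}\label{eq:zeta}
\E_k\zeta_{k+1}^4\le(1-\varepsilon_f\gamma/2)\zeta_k^4+C\gamma(\xi_k^2+\delta_k^2+\alpha^3e_k^2).
\end{equation}

\textbf{Score tracker.}
We have $\eta_{k+1}=(1-\gamma)\eta_k+\gamma Z$ with $Z=-\one\{Y_k\le q_k\}S_k-A(z;\theta_k)$. By \eqref{eq:Abound} and \eqref{eq:avg},
\begin{equation}\label{eq:eta}
\E_k\|\eta_{k+1}\|^2\le(1-\gamma)\|\eta_k\|^2+C\gamma(\xi_k^2+\alpha e_k^2).
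\end{equation}
The triangle inequality gives $\ell_{k+1}\le(1-\gamma)\ell_k+\gamma\delta_k$, so $\ell_{k+1}^2\le(1-\gamma)\ell_k^2+\gamma\delta_k^2$.

Choose $C_0$ so that $C_0\varepsilon_f/4$ exceeds the sum of the constants in \eqref{eq:zeta} and \eqref{eq:eta}. Adding the four inequalities with the weights in $\Err_k$ and integrating against $\mu$ proves \eqref{eq:track}.
\end{proof}

The next lemma bounds the bias and the second moment of the debiased gradient. It does not require the quantile trackers to be ordered or separated.

\begin{lemma}\label{lem:G}
Under the conditions of Theorem~\ref{th:upper}, and with $v=\nabla\J$,
\begin{equation}\label{eq:Gbounds}
\|\E_kG_k-v(\theta_k)\|^2\le C(\Err_k+e_k^2),\qquad\E_k\|G_k\|^2\le Ck(\Err_k+e_k^2).
\end{equation}
\end{lemma}

\begin{proof}
The clipping radius on the cell of $z$ lies between $2C_g(\psi(z)-e_k)$ and $2C_g\psi(z)$. Since $\|\bar A_k(z)\|\le2C_g\psi(z)$,
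\begin{equation}\label{eq:clip}
\|\hat a_k(z)\|\le2C_g\psi(z),\qquad\|\hat a_k(z)-\bar A_k(z)\|\le\|\eta_k(z)\|+2C_ge_k.
\end{equation}

\textbf{Bias.}
Write $U_k=U(\cdot;\theta_k)$. Identity \eqref{eq:newton} gives
\begin{equation}\label{eq:mean}
\E_k[u_k(2-u_kK_k)]=U_k-\zeta_k^2/U_k-u_k^2\omega_k.
\end{equation}
For any $\theta\in\Theta$, Lemma~\ref{lem:reg} and Assumption~\ref{as:concave} give
\[
\int A(z;\theta)U_k(z)\,\mu(dz)=\nabla\J(\theta)+O(\|\theta-\theta_k\|)=\nabla\J(\theta_k)+O(\|\theta-\theta_k\|).
\]
Averaging over $\pi_k$ shows that $\int\bar A_kU_k\,d\mu=\nabla\J(\theta_k)+O(\ell_k)$. Combining this with \eqref{eq:kernel}, \eqref{eq:clip}, and \eqref{eq:mean},
\[
\|\E_kG_k-\nabla\J(\theta_k)\|\le C\Big(\ell_k+e_k+\int\big(\|\eta_k\|+\zeta_k^2+|\xi_k|\big)\,d\mu+\int h_k^s\,d\nu\Big).
\]
Condition (c) and the Cauchy--Schwarz inequality give the first bound.

\textbf{Second moment.}
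By \eqref{eq:clip}, $\|G_k\|\le C+C\int|K_k|\,d\nu$. Fix $z,z'\in\mathcal Z$ and write $h=h_k(z)$ and $h'=h_k(z')$. The two kernel windows overlap in length at most $\min\{h,h'\}$. They are disjoint unless $|q_k(z)-q_k(z')|\le h+h'$. Put $H(z)=2C_f(h_k(z)+|\xi_k(z)|)$. If the windows overlap, then
\[
|z-z'|\le C_f|Q(z;\theta_k)-Q(z';\theta_k)|\le\max\{H(z),H(z')\}.
\]
Consequently,
\[
\E_k|K_k(z)K_k(z')|\le C\,\frac{\one\{|z-z'|\le\max\{H(z),H(z')\}\}}{\max\{h,h'\}}.
\]
Integrate against $\nu\otimes\nu$, and use symmetry to restrict to $H(z)\ge H(z')$. Since $H(z)\ge h_k(z)$, condition (d) applies and gives
\[
\E_k\Big(\int|K_k|\,d\nu\Big)^2\le C\int\frac{\nu(z,H(z))}{h_k(z)}\,\nu(dz)
\le Cke_k\int\Big(h_k^s+\frac{|\xi_k|^{s+1}}{h_k}\Big)\,d\nu.
\]
Now $h_k\ge e_k$, and $|\xi_k|^{s+1}\le C\xi_k^2$ because $s\ge1$. With condition (c), the right side is at most $Ck(e_k^2+\Err_k)$. The second bound follows because $ke_k^2\ge1$.
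\end{proof}

The last lemma records the properties of the radius in \eqref{eq:rho}.

\begin{lemma}\label{lem:rho}
For $t>0$, we have $\rho_t\le t^{-1/(s+1)}$ and
\begin{equation}\label{eq:stop}
\nu(z,h)\le th^{s+1}\ \text{ for all }h\ge\rho_t(z),\qquad\text{with equality at }h=\rho_t(z).
\end{equation}
The minimum in \eqref{eq:rk} exists, and $e_k=r_k$ satisfies condition (a) of Definition~\ref{def:adm}.
\end{lemma}

\begin{proof}
The bound on $\rho_t$ holds because $\nu$ has mass at most one. The inequality in \eqref{eq:stop} holds for $h>\rho_t(z)$ by definition, and at $h=\rho_t(z)$ by right continuity. If $\rho_t(z)>0$, the reverse inequality follows by approaching the supremum from within the defining set. If $\rho_t(z)=0$, it is trivial.

The inequality defining $\rho_t$ is strict. Hence $\rho_t$ is lower semicontinuous in $z$, and $\rho_{t'}\uparrow\rho_t$ as $t'\downarrow t$. Thus $B$ is well defined, nonincreasing, and right-continuous. Since $B(t)\le t^{-s/(s+1)}$, the value $r=k^{-s/(2s+1)}$ is feasible in \eqref{eq:rk}. So the minimum exists and obeys the required bounds.

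A value of $r$ feasible for $k$ is feasible for $k+1$, so $r_k$ is nonincreasing. Finally, $kr_k=\min\{t\ge\sqrt k:B(t)\le t/k\}$, and this feasible set shrinks as $k$ grows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We use only \eqref{eq:track}, \eqref{eq:Gbounds}, and the following property of $v$: it is $C$-Lipschitz, and $v(\theta)=c(\theta)\nabla\J(\theta)$ for a scalar $c(\theta)\in[\varepsilon_f,C_f]$. Here $c\equiv1$; the general case is needed for the VaR form. Put
\[
x_k=\|\theta_k-\theta^*\|,\qquad y_k=\|D_k-v(\theta_k)\|,\qquad n=k+\alpha.
\]

\textbf{Decision variable.}
Let $\tau'=\tau c(\theta_k)$, so $\tau\varepsilon_f\le\tau'\le\lambda/L^2$. Optimality gives $\theta^*=\varphi_\Theta(\theta^*+\tau'\nabla\J(\theta^*))$. By Assumption~\ref{as:concave},
\[
\|\varphi_\Theta(\theta_k+\tau v(\theta_k))-\theta^*\|^2\le(1-2\tau'\lambda+\tau'^2L^2)x_k^2\le(1-\tau'\lambda)x_k^2.
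\]
With $\kappa_0=\tau\varepsilon_f\lambda/2$, it follows that $\|\varphi_\Theta(\theta_k+\tau D_k)-\theta^*\|\le(1-\kappa_0)x_k+\tau y_k$. Therefore
\begin{equation}\label{eq:delta}
x_{k+1}\le(1-\kappa_0\gamma_k^\theta)x_k+\gamma_k^\theta\tau y_k,\qquad\delta_k\le\frac\beta\alpha(2x_k+\tau y_k).
\end{equation}
Since $\kappa_0\beta=4$, convexity of the square gives
\begin{equation}\label{eq:dx}
n(x_{k+1}^2-x_k^2)\le-4x_k^2+Cy_k^2.
\end{equation}

\textbf{Averaged direction and trackers.}
Apply \eqref{eq:avg} to \eqref{eq:D}. By \eqref{eq:Gbounds} and $k\gamma_k\le\alpha$,
\[
\E_k\|D_{k+1}-v(\theta_k)\|^2\le(1-\gamma_k)y_k^2+C\alpha\gamma_k(\Err_k+e_k^2).
\]
We have $\|v(\theta_{k+1})-v(\theta_k)\|\le C\gamma_k\delta_k$, and \eqref{eq:delta} gives $\delta_k^2\le C\alpha^{-2}(x_k^2+y_k^2)$. Using \eqref{eq:young} with $\epsilon=\gamma_k/2$, and also \eqref{eq:track}, we obtain
\begin{align}
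n(\E_ky_{k+1}^2-y_k^2)&\le-\frac\alpha2y_k^2+C\alpha^2(\Err_k+e_k^2)+\frac C\alpha(x_k^2+y_k^2),\label{eq:dy}\\
n(\E_k\Err_{k+1}-\Err_k)&\le-\frac{\varepsilon_f\alpha}4\Err_k+C\alpha^4e_k^2+\frac C\alpha(x_k^2+y_k^2).\label{eq:dE}
\end{align}

\textbf{Lyapunov function.}
Let $W_k=x_k^2+\alpha^{-2/3}y_k^2+\alpha^{2/3}\Err_k$, and add \eqref{eq:dx}--\eqref{eq:dE} with these weights. On the right side, the coefficients of $x_k^2$, $y_k^2$, and $\Err_k$ are at most
\[
-4+C\alpha^{-1/3},\qquad C-\tfrac12\alpha^{1/3},\qquad C\alpha^{4/3}-\tfrac14\varepsilon_f\alpha^{5/3}.
\]
Choose $\alpha_0\ge\max\{3,\beta\}$ so that for all $\alpha\ge\alpha_0$ they are at most $-3$, $-3\alpha^{-2/3}$, and $-3\alpha^{2/3}$, respectively. Then
\begin{equation}\label{eq:W}
\E_kW_{k+1}\le\Big(1-\frac3{k+\alpha}\Big)W_k+C_\alpha\frac{e_k^2}{k}.
\end{equation}
For $0\le j<k$, we have $\prod_{i=j+1}^{k-1}\big(1-\frac3{i+\alpha}\big)\le\big(\frac{j+1+\alpha}{k+\alpha}\big)^3$. Unrolling \eqref{eq:W}, and using $W_1\le C_\alpha$ and $je_j\le ke_k$, gives
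\[
\E W_k\le C_\alpha k^{-3}\Big(1+\sum_{j<k}j^2e_j^2\Big)\le C_\alpha e_k^2,
\]
where $C_\alpha$ may change between occurrences. This is the stated bound.

Finally, $\sum_je_j^2/j<\infty$. By \eqref{eq:W}, $W_k+C_\alpha\sum_{j\ge k}e_j^2/j$ is a nonnegative supermartingale, so $W_k$ converges a.s. By Fatou's lemma the limit is zero.\qed

\subsection{Proof of Theorem~\ref{th:schedule}}

Condition (a) is part of Lemma~\ref{lem:rho}. Put $t=kr_k\ge\sqrt k$ and $t'=2^{s+1}t$. Since $s\ge1$, both $r_k\le k^{-1/3}$ and $\rho_{t'}\le k^{-1/(2s+2)}$ are at most $k^{-1/(4s)}$. This proves (b).

Let $z$ lie in a cell with midpoint $\bar z$ and bandwidth $\bar h$. Then $|z-\bar z|\le r_k/2\le\bar h/2$. If $\bar h>r_k$, then $\bar h=\rho_{t'}(\bar z)$, and \eqref{eq:stop} gives
\[
\nu(z,3\bar h/2)\ge\nu(\bar z,\bar h)=t(2\bar h)^{s+1}>t(3\bar h/2)^{s+1}.
\]
Hence $\rho_t(z)\ge\bar h$ in this case. In either case $h_k(z)^s\le r_k+\rho_t(z)^s$, so $\int h_k^s\,d\nu\le r_k+B(t)\le2r_k$. This proves (c).

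For $h\ge\bar h$, \eqref{eq:stop} gives $\nu(z,h)\le\nu(\bar z,2h)\le t'(2h)^{s+1}=4^{s+1}th^{s+1}$, which is (d). The MSE bound now follows from Theorem~\ref{th:upper}.\qed

\subsection{Proof of Theorem~\ref{th:rates}}

The general bounds are in Lemma~\ref{lem:rho}.

\textbf{Part (a).}
Suppose $\nu$ has a density $\phi\in L^2$. Let $\mathcal M\phi(z)=\sup_{h>0}\nu(z,h)/(2h)$. The Hardy--Littlewood theorem states that $\|\mathcal M\phi\|_2\le C\|\phi\|_2$ \citep[Chapter I]{stein1970}. The equality in \eqref{eq:stop} gives $t\rho_t^s\le2\mathcal M\phi$. Hence $B(t)\le C\|\phi\|_2^2/t$, and $kr_k^2\le\max\{1,C\|\phi\|_2^2\}$.

Conversely, suppose $kr_k^2$ is bounded along a subsequence. Put $t=kr_k$ and $h(z)=\max\{\rho_t(z),r_k^{1/s}\}$, and define
\[
\phi_k(y)=\int\frac{\one\{|y-z|\le h(z)\}}{2h(z)}\,\nu(dz).
\]
Expand the square of $\phi_k$ and restrict by symmetry to pairs with $h(z)\ge h(z')$. By \eqref{eq:stop},
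\[
\|\phi_k\|_2^2\le\int\frac{\nu(z,2h(z))}{h(z)}\,\nu(dz)\le2^{s+1}t\int h^s\,d\nu\le2^{s+2}kr_k^2.
\]
As $k\to\infty$, $h\to0$ uniformly, so $\phi_k(y)\,dy$ converges weakly to $\nu$. Any weak $L^2$ limit point of the bounded subsequence is therefore a density of $\nu$.

\textbf{Part (b).}
If $\nu$ has an atom of mass $p$, then $\rho_t\ge(p/t)^{1/(s+1)}$ at that atom. Thus $r_k\ge B(kr_k)\ge p\,(p/(kr_k))^{s/(s+1)}$, which rearranges to $r_k\ge p\,k^{-s/(2s+1)}$.

If $\nu$ has no atom, then $t\rho_t^{s+1}\le\sup_z\nu(z,t^{-1/(s+1)})\to0$ as $t\to\infty$. Hence $B(t)=o(t^{-s/(s+1)})$. For each $\epsilon>0$, the value $\epsilon k^{-s/(2s+1)}$ is then feasible in \eqref{eq:rk} for all large $k$.

\textbf{Part (c).}
For large $t$, $\rho_t\asymp t^{-1/(s+1-\delta)}$ uniformly on $\operatorname{supp}\nu$. Thus $B(t)\asymp t^{-s/(s+1-\delta)}$, and \eqref{eq:rk} gives $r_k\asymp k^{-s/(2s+1-\delta)}$.\qed

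\subsection{Proof of Theorem~\ref{th:reduced}}

It suffices to verify the three properties used in Section~\ref{app:upper}.

\textbf{Part (a).}
Take $v=\nabla\J$ and $\Err_k=\int(C_0\xi_k^2+\zeta_k^4)\,d\mu$. Then \eqref{eq:track} follows from \eqref{eq:xi} and \eqref{eq:zeta}. The two samples are conditionally independent, so \eqref{eq:Abound} and \eqref{eq:mean} give
\[
\E_kG_k=\int\big(A(z;\theta_k)+O(|\xi_k|)\big)\big(U_k-\zeta_k^2/U_k-u_k^2\omega_k\big)\,\mu(dz).
\]
The bias is therefore at most $C\int(|\xi_k|+\zeta_k^2+h_k^s)\,d\mu$. Also $\|G_k\|\le C+C\int|K_k'|\,d\mu$, so the second-moment argument of Lemma~\ref{lem:G} applies with $\mu$ in place of $\nu$. Admissibility for $\mu$ now gives \eqref{eq:Gbounds}.

\textbf{Part (b).}
Take $\Err_k=\xi_k(z_0)^2$ and $v(\theta)=A(z_0;\theta)=\nabla\J(\theta)/U(z_0;\theta)$. The map $v$ is a product of bounded Lipschitz functions, and $1/U\in[\varepsilon_f,C_f]$. Inequality \eqref{eq:xi} involves no bandwidth and gives \eqref{eq:track}. Finally, \eqref{eq:Gbounds} follows from \eqref{eq:Abound}, $\|G_k\|\le C_g$, and $ke_k^2=1$.\qed

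\subsection{Proof of Theorem~\ref{th:lower}}

In this proof, constants may depend on $w$ and $s$ but not on $k$. There are four steps.

\textbf{Step 1: A perturbation at the critical rate.}
We construct a smooth function $g\ge0$ on $[0,1]$ with
\begin{equation}\label{eq:g}
\|g\|_{C^s}\le C,\qquad\int_0^1g(y)^2\,dy\le\frac Ck,\qquad\int g\,d\nu\ge\frac{r_k}C.
\end{equation}
If $r_k\le2k^{-1/2}$, take $g\equiv k^{-1/2}$. Otherwise let $t=kr_k/2$. Then $t\ge1$, so $\rho_t\le1$. Minimality of $r_k$ gives $B(t)>t/k$.

We use Vitali's covering lemma in the following form \citep[Section 1.5]{evans1992}. A family of nondegenerate closed intervals with bounded radii has a countable disjoint subfamily such that each member meets a selected member of at least half its radius. Apply it to the intervals with center $z$ and radius $2\rho_t(z)>0$. Let $z_j$ be the selected centers and $\varrho_j=\rho_t(z_j)$. Every $z$ with $\rho_t(z)>0$ then satisfies $\rho_t(z)\le2\varrho_j$ and $|z-z_j|\le6\varrho_j$ for some $j$. With $C_s=2^s6^{s+1}$, \eqref{eq:stop} gives
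\[
\frac tk<B(t)\le\sum_j(2\varrho_j)^s\,\nu(z_j,6\varrho_j)\le C_st\sum_j\varrho_j^{2s+1}.
\]
Keep finitely many indices, enough that $\Sigma=\sum_j\varrho_j^{2s+1}$ still satisfies $C_sk\Sigma>1$.

Fix a smooth $\Lambda:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$. Define
\[
g(y)=(C_sk\Sigma)^{-1/2}\sum_j\varrho_j^s\,\Lambda\Big(\frac{y-z_j}{\varrho_j}\Big).
\]
Each summand has $C^s$ norm at most $C$. The supports are disjoint, so at most two summands contribute to any H\"older difference. This proves the first bound in \eqref{eq:g}. Disjointness also gives $\int g^2\le4/(C_sk)$. By the equality in \eqref{eq:stop},
\[
\int g\,d\nu\ge\frac{t\Sigma}{\sqrt{C_sk\Sigma}}\ge\frac t{C_sk}=\frac{r_k}{2C_s}.
\]

\textbf{Step 2: A family of strongly concave problems.}
Let $m_0>0$ be the mass of $\nu$, and let $\kappa\in(0,\frac12]$ be a small constant fixed below. Take $\Theta=\{\|\theta\|\le\kappa\}$, and write $\theta^{(1)}$ for the first coordinate. Let $f_X(\cdot;\theta)$ take the values
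\[
\frac{1+\theta^{(1)}}4,\qquad\frac{1-\theta^{(1)}}4,\qquad\frac{1+\|\theta\|^2}4,\qquad\frac{1-\|\theta\|^2}4
\]
on $[0,1)$, $[1,2)$, $[2,3)$, and $[3,4)$. Assumption~\ref{as:score} holds with $C_g=2$. Write $X=\chi+V$ with $\chi=\lfloor X\rfloor$. For every $\theta$, $V$ is uniform on $[0,1)$ and independent of $\chi$.

An \emph{instance} is a pair $(b,\Psi)$. Here $b$ is a polynomial of degree at most two with $|b|\le\kappa$ on $[0,1]$. The function $\Psi$ is smooth on $[0,1]$, with $\Psi(0)=\Psi(1)=0$ and $\|\Psi'\|_{C^s}\le\kappa$. Define $T(y)=y+\Psi(y)$ and
\begin{align*}
F_0(y)&=y-b(y)\psi(y),&F_1(y)&=y+b(y)\psi(y),\\
F_2(y)&=y+\psi(y)/2,&F_3(y)&=y-\psi(y)/2.
\end{align*}
For small $\kappa$, each $F_j$ is a distribution function on $[0,1]$ with density in $[\frac12,\frac32]$. Let
\begin{equation}\label{eq:Y}
Y=T\big(F_\chi^{-1}(V)\big).
\end{equation}
Given $\chi=j$, the density of $Y$ is $f_j=(F_j'/T')\circ T^{-1}$, which takes values in $[\frac13,3]$. Its $C^s$ norm is bounded in terms of $s$, because $T'\ge\frac12$ and both $T'$ and $F_j'$ are bounded in $C^s$. So Assumption~\ref{as:density} holds with $\I=[0,1]$ and constants common to all instances.

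The variable $F_\chi^{-1}(V)$ has distribution function
\[
\Phi(y,\theta)=y-\tfrac12\theta^{(1)}b(y)\psi(y)+\tfrac14\|\theta\|^2\psi(y).
\]
Let $Q_0(z;\theta)$ be its quantile function, so that $Q=T\circ Q_0$. Uniformly on $[0,1]\times\Theta$, the quantities $\Phi-y$, $\partial_y\Phi-1$, $\partial_y^2\Phi$, $\nabla_\theta\Phi$, and $\partial_y\nabla_\theta\Phi$ are $O(\kappa)$, while $\nabla_\theta^2\Phi=\frac12\psi(y)I_d$. Differentiating $\Phi(Q_0,\theta)=z$ twice gives
\[
\nabla_\theta Q_0=O(\kappa),\qquad\nabla_\theta^2Q_0=-\tfrac12\psi(z)I_d+O(\kappa),
\]
with absolute constants in operator norm. Since $|T'-1|\le\kappa$ and $|T''|\le\kappa$, it follows that $\nabla^2\J=-\frac12m_0I_d+O(\kappa)$. Fix $\kappa$ so small that every instance satisfies Assumption~\ref{as:concave} with $\lambda=m_0/4$ and $L=1$.

At $\theta=0$, we have $Q_0=z$, and $\nabla_\theta Q_0$ is $\frac12b(z)\psi(z)$ times the first unit vector. Hence
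\begin{equation}\label{eq:shift}
\|\nabla\J(0)\|=\frac12\Big|\int b\,(1+\Psi')\,d\nu\Big|\le\kappa.
\end{equation}
If this vanishes, then $\theta^*=0$. In all cases $\|\theta^*\|\ge\|\nabla\J(0)\|$. For an interior $\theta^*$ this follows from $L=1$, and for a boundary point it follows from $\|\theta^*\|=\kappa$.

\textbf{Step 3: Two close instances with distant solutions.}
Let $c_0>0$ be a small constant. For any $w$, consider the pair of instances
\[
(0,0)\qquad\text{and}\qquad(c_0k^{-1/2},0).
\]
By \eqref{eq:shift}, their solutions are at distance at least $\frac12m_0c_0k^{-1/2}$. Their conditional densities differ pointwise by at most $c_0k^{-1/2}$. We use this pair for VaR.

Suppose now that $w$ is not a VaR distortion. Then $\nu/m_0$ has a mean $\bar z$ and a variance $\varsigma^2>0$. The polynomials
\[
b_1(z)=\kappa(z-\bar z),\qquad b_2(z)=\kappa\big((z-\bar z)^2-\varsigma^2\big)
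\]
have $\nu$-integral zero and are bounded by $\kappa$ on $[0,1]$. They have no common root, so $b_1^2+b_2^2$ is bounded below on $[0,1]$ by a positive constant. By \eqref{eq:g}, one of them, call it $b$, satisfies $\int b^2g\,d\nu\ge r_k/C$. Define $\Psi$ by $\Psi(0)=0$ and
\[
\Psi'=c_0\Big(bg-\int_0^1b(y)g(y)\,dy\Big).
\]
Then $\Psi(1)=0$, and $\|\Psi'\|_{C^s}\le\kappa$ for small $c_0$. Consider the pair
\[
(b,0)\qquad\text{and}\qquad(b,\Psi).
\]
Since $\int b\,d\nu=0$, the first has $\theta^*=0$. The second has $\|\theta^*\|\ge\frac12c_0\int b^2g\,d\nu\ge c_0r_k/C$. At the point $T(y)$, their conditional densities differ by
\[
\big|F_j'(y)/T'(y)-F_j'(T(y))\big|\le C\big(|\Psi'(y)|+|\Psi(y)|\big).
\]
Moreover, $\sup|\Psi|\le\|\Psi'\|_2\le Cc_0k^{-1/2}$.

For either pair, the conditional densities $f_j$ and $\tilde f_j$ of the two instances therefore satisfy
\begin{equation}\label{eq:kl}
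\mathrm{KL}(f_j\,\|\,\tilde f_j)\le\int_0^1\frac{(f_j-\tilde f_j)^2}{\tilde f_j}\le\frac{Cc_0^2}k,\qquad j=0,1,2,3.
\end{equation}

\textbf{Step 4: Indistinguishability when the input is observed.}
First consider an idealized experiment in which $V$ in \eqref{eq:Y} is replaced by a fresh, unobserved uniform variable. Given the past, the chosen decision and the input have the same law under both instances. By the chain rule and \eqref{eq:kl}, the Kullback--Leibler divergence between the two laws of the algorithm's transcript, including $\hat\theta$, is at most $Cc_0^2$. Fix $c_0$ so that this is at most $1/8$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then bounds their total variation distance by $1/4$.

We now approximate this experiment with deterministic maps. Let $M=4k^2$. For $\vartheta=(\vartheta_0,\dots,\vartheta_{M-1})\in[0,1)^M$, let $V^\vartheta$ be the fractional part of $MV+\vartheta_{\lfloor MV\rfloor}$, and put
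\[
\mathcal L_\vartheta(X)=T\big(F_\chi^{-1}(V^\vartheta)\big).
\]
For fixed $\vartheta$, $V^\vartheta$ is uniform and independent of $\chi$. So $\mathcal L_\vartheta$ has the same output laws and the same solution as \eqref{eq:Y}, and it belongs to $\mathfrak L$.

Draw $\vartheta$ uniformly at random. We may generate in advance, independently of $\vartheta$, the variables $V_1,\dots,V_k$, the algorithm's own randomness, and the uniform variables that produce $\chi_1,\dots,\chi_k$ from the decisions. The indices $\lfloor MV_j\rfloor$ are distinct except with probability at most $k^2/(2M)=1/8$. When they are distinct, $V_1^\vartheta,\dots,V_k^\vartheta$ are independent and uniform given all the variables generated in advance. For each instance, the transcript law averaged over $\vartheta$ is thus within total variation $1/8$ of the idealized law.

The two averaged laws $P$ and $\tilde P$ are therefore within total variation $1/2$ of each other. Let $\theta^*$ and $\tilde\theta^*$ be the corresponding solutions. Then
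\[
\E_P\|\hat\theta-\theta^*\|^2+\E_{\tilde P}\|\hat\theta-\tilde\theta^*\|^2
\ge\frac12\|\theta^*-\tilde\theta^*\|^2\int\min\{dP,d\tilde P\}\ge\frac14\|\theta^*-\tilde\theta^*\|^2.
\]
So, for one of the two instances and some fixed $\vartheta$, the MSE under $\mathcal L_\vartheta$ is at least $\frac18\|\theta^*-\tilde\theta^*\|^2$. The distances found in Step 3 complete the proof.\qed

\end{document}
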